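# Approximating Uncorrelated Variables with Independent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a square integrable $m$-dimensional random variable, and let $Y$ be a best $L^2$ approximation of $X$ that is independent of a sigma algebra $\mathcal A$, extra randomisation being available. We ask how much of $X$ survives in $Y$ when $X$ is already uncorrelated with $\mathcal A$. For $\mathbb E[X\mid\mathcal A]=0$ we find, in every dimension, the best constant in $\|Y\|\ge c_m\mathbb E|X|$. For standard Gaussian $X$ whose polynomials of degree at most $t$ are uncorrelated with $\mathcal A$, we study the infimum of $\|Y\|^2$. It equals $2/\pi$ for $t=1$, $m\ge3$, and it is asymptotic to $2\lfloor t/2\rfloor\log m$ for fixed $t\ge2$. It is of order $t\log(em/t)$ for $2\le t\le m$, and it falls short of $m$ by an amount of order $m^2/t$ for $t\ge m$.

## 1. Notation and Preliminaries

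Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a probability space, $\mathcal A\subset\mathcal F$ is a sub sigma algebra and $X\colon\Omega\to\mathbb R^m$ is square integrable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The letters $c,C$ denote positive absolute constants. We assume that there is a uniformly distributed variable $U$ independent of $\mathcal A\vee\sigma(X)$. This is stronger than the hypothesis stated in [8], and it is the form in which the construction there uses $U$. In our examples such a $U$ is always adjoined.

Delbaen and Majumdar [8] construct a variable $Y$ that minimises $\|X-Y\|$ among the variables independent of $\mathcal A$. They observe that the problem reduces to the case where $X$ is uncorrelated with $\mathcal A$. This suggests a question. *How much of an uncorrelated variable is lost by making it independent, and how does the loss decrease when correlations of higher degree vanish too?* The question also has a meaning for bias reduction. Methods such as [3] only remove correlations, and we measure how far their output can be from an independent variable.

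**Definition 1.** $X$ is *uncorrelated of order $t$* with $\mathcal A$ if, for every polynomial $p$ of degree at most $t$, $p(X)$ is integrable and $\mathbb E[p(X)\mid\mathcal A]=\mathbb E[p(X)]$. We let $V(m,t)$ be the infimum of $\|Y\|^2$ over all pairs $(X,\mathcal A)$, on all probability spaces, such that $X$ is standard Gaussian in $\mathbb R^m$ and uncorrelated of order $t$ with $\mathcal A$.

The number $V(m,t)$ is nondecreasing in $t$. By Lemma 2 below, $m-V(m,t)$ is the supremum of $\|X-Y\|^2$ over the same pairs.

Our first answer (Theorem 3) holds for every $X$ with $\mathbb E[X\mid\mathcal A]=0$. The best constant in $\|Y\|\ge c_m\mathbb E|X|$ is
$$
c_m=\frac12\sqrt{\frac3m}\quad(m\le3),\qquad c_m=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}\quad(m\ge3).\tag{1}
$$
It follows that $V(m,1)=2/\pi$ for all $m\ge3$. For higher orders we prove (Theorems 5, 6 and 7)
$$
\begin{aligned}
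&c\,t\log(em/t)\le V(m,t)\le C\,t\log(em/t)&&\text{for }2\le t\le m,\\
&V(m,t)\sim2\lfloor t/2\rfloor\log m&&\text{for fixed }t\ge2,\ m\to\infty,\\
&c\,m^2/t\le m-V(m,t)\le C\,m^2/t&&\text{for }t\ge m.
\end{aligned}
$$
So for Gaussian $X$, a fixed fraction of the variance is guaranteed to survive exactly when $t/m$ stays away from $0$. The guaranteed fraction tends to $1$ exactly when $t/m\to\infty$.

The best earlier constants known to us are $1/2$ for $m=1$, due to Delbaen [7], and $1/(2m)$ in general [9]. By contrast, $c_m\sim\sqrt{2/(\pi m)}$. We have not found $V(m,t)$ in the literature. Its closest relative is Bazzi's theorem [2] on covering most of the discrete cube by the support of a $t$-wise independent law. There the order $t\log(m/t)$ appears for large $t=o(m)$, with a constant factor between the upper and lower bounds. In dimension one, bounds on Wasserstein distances from matching moments are well known, see [12].

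The constant (1) comes from applying a sharp trace inequality of Cianchi to the derivatives of a transport potential. For higher orders, we bound $\|Y\|$ from below by hiding a small multiple of $X$ in Gaussian noise. The examples use randomly rotated designs and randomly shifted lattices.

We denote by $\gamma$ the standard Gaussian law on $\mathbb R^m$ and by $G$ a variable with that law. We denote by $\sigma$ the uniform law on the unit sphere and by $\theta$ a variable with that law. The unit ball $B$ has volume $v_m\le(2\pi e/m)^{m/2}$. The conditional law of $X$ given $\mathcal A$ is $\mu_X=\mu_X(\omega)$. The quadratic Wasserstein distance is $W$, and $M(\mu,\nu)$ is the maximum of $\int x\cdot y$ over the couplings of $\mu$ and $\nu$. Thus
$$W^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2M(\mu,\nu).$$

**Lemma 1** ([8], Section 5). *A best approximation $Y$ exists. For every law $\nu$ with finite second moment there is a variable $Z$ of law $\nu$, independent of $\mathcal A$, with $\|X-Z\|^2=\mathbb E[W^2(\mu_X,\nu)]$. Equivalently, $\mathbb E[X\cdot Z]=\mathbb E[M(\mu_X,\nu)]$.*

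In [8] the construction of $Z$ is written for the optimal $\nu$, but it does not use optimality.

**Lemma 2.** *Define the seminorm*
$$S(X)=\sup\{\mathbb E[X\cdot Z]\mid Z\text{ independent of }\mathcal A,\ \|Z\|\le1\}.$$
*Every best approximation satisfies $\|Y\|=S(X)$ and $\|X-Y\|^2=\|X\|^2-S(X)^2$.*

**Proof.** Scalar multiples of a variable independent of $\mathcal A$ are again independent of $\mathcal A$. For $\|Z\|=1$ we have $\min_s\|X-sZ\|^2=\|X\|^2-\mathbb E[X\cdot Z]^2$, which gives the second identity. Comparing $Y$ with its multiples shows that $Y$ is orthogonal to $X-Y$, which gives the first. $\square$

## 2. Transport to the Sphere

Put
$$b_m=\mathbb E|\theta_1|=\frac{2v_{m-1}}{mv_m}=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}.$$
Then $\int|x\cdot u|\,\sigma(du)=b_m|x|$ and $b_3=1/2$. We need the following result of Cianchi [4, Theorem 1.2], which is also recalled in [5].

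**Theorem 1.** *If $m\ge3$ and $f$ is smooth on $\mathbb R^m$, then*
$$b_m\,\mathbb E\big|f(\theta)-\mathbb E f(\theta)\big|\le\frac1{mv_m}\int_B|\nabla f|\,dx.$$

We pass from scalar to vector functions by averaging over directions, in the spirit of Pisier's Gaussian inequality [16].

**Theorem 2.** *Let $m\ge3$, and let $\mu$ be a centred law on $\mathbb R^m$ with finite second moment. Then $M(\mu,\sigma)\ge b_m\int|x|\,d\mu$.*

**Proof.** First let $\phi$ be smooth and convex. If its Hessian $H$ has eigenvalues $\lambda_i\ge0$ and orthonormal eigenvectors $e_i$, then $|Hu|\le\sum_i\lambda_i|e_i\cdot u|$. Hence
$$\int|Hu|\,\sigma(du)\le b_m\Delta\phi.$$
Apply Theorem 1 to $f=u\cdot\nabla\phi$, integrate over $u$ with respect to $\sigma$, and divide by $b_m$. With the divergence theorem this gives
$$
b_m\,\mathbb E\big|\nabla\phi(\theta)-\mathbb E\nabla\phi(\theta)\big|\le\frac1{mv_m}\int_B\Delta\phi\,dx=\mathbb E[\theta\cdot\nabla\phi(\theta)].\tag{2}
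$$

Now suppose that $\mu$ is carried by distinct points $x_1,\dots,x_n$. By Kantorovitch duality there is a function $\phi(z)=\max_i(x_i\cdot z-a_i)$ such that an optimal coupling pairs $\theta$ with a point $x_i$ attaining the maximum at $\theta$. Ties occur only on finitely many hyperplanes, and these are $\sigma$-null. So $\nabla\phi(\theta)$ has law $\mu$, and $M(\mu,\sigma)=\mathbb E[\theta\cdot\nabla\phi(\theta)]$.

The mollifications of $\phi$ are smooth and convex. Their gradients are uniformly bounded and converge to $\nabla\phi$ off these hyperplanes. Hence (2) holds for $\phi$, and this is the assertion for $\mu$.

Finally, both sides of the assertion are continuous for $W$, and the finitely supported centred laws are dense among the centred laws. $\square$

## 3. The Best Constant

**Theorem 3.** *If $\mathbb E[X\mid\mathcal A]=0$, then $\|Y\|\ge c_m\mathbb E|X|$ with $c_m$ as in (1). In every dimension equality holds for some pair $(X,\mathcal A)$ with $X\ne0$. For $m\ge3$, equality can be achieved with any prescribed rotation invariant law of $X$ that has a finite second moment. In particular, $V(m,1)=2/\pi$ for $m\ge3$.*

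**Proof.** Almost surely $\mu_X$ is centred. For $m\ge3$, Lemma 1 and Theorem 2 give a variable $Z$ of law $\sigma$, independent of $\mathcal A$, with $\mathbb E[X\cdot Z]\ge b_m\mathbb E|X|$. Since $\|Z\|=1$, Lemma 2 gives the inequality.

For $m<3$, regard $X$ as a variable in $\mathbb R^3$ and take the corresponding three-dimensional $Z$. Its projection $Z'$ on $\mathbb R^m$ satisfies $\mathbb E[X\cdot Z']\ge\frac12\mathbb E|X|$ and $\|Z'\|^2=m/3$. Again the inequality follows.

*Equality for $m\ge3$.* Take independent variables $R\ge0$, $\theta$ and a symmetric sign $s$. Put $X=sR\theta$ and $\mathcal A=\sigma(R,\theta)$. Then $\mathbb E[X\mid\mathcal A]=0$, and every rotation invariant law arises in this way. For $Z$ independent of $\mathcal A$,
$$\mathbb E[X\cdot Z]\le\mathbb E\big[R\,|\theta\cdot Z|\big]=b_m\,\mathbb E[R]\,\mathbb E|Z|\le b_m\,\mathbb E|X|\,\|Z\|.$$
For Gaussian $X$ we have $b_m\mathbb E|X|=\mathbb E|X_1|=\sqrt{2/\pi}$, which gives the value of $V(m,1)$.

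*Equality for $m\le3$.* Take $P,T$ uniform on $[0,1]$, with $P,T,\theta$ independent. Put
$$X=(\mathbf 1_{\{T\le P\}}-P)\,\theta,\qquad\mathcal A=\sigma(P,\theta).$$
Then $\mathbb E[X\mid\mathcal A]=0$ and $\mathbb E|X|=\mathbb E[2P(1-P)]=1/3$.

Let $Z$ be independent of $\mathcal A$, and let $q_u$ be the quantile function of $u\cdot Z$. Given $(P,\theta)=(p,u)$, the law of $Z$ is unchanged and $\{T\le P\}$ has probability $p$. So the conditional mean of $X\cdot Z$ is at most $\int_{1-p}^1q_u-p\int_0^1q_u$. Integrating over $p$ gives
$$\int_0^1q_u(r)\,(r-\tfrac12)\,dr\le\frac{\|u\cdot Z\|}{\sqrt{12}}.$$
Since $\int\|u\cdot Z\|^2\sigma(du)=\|Z\|^2/m$, we get $S(X)\le1/\sqrt{12m}=c_m\mathbb E|X|$. $\square$

**Remark 1.** The proof uses a single law for $Z$ in each dimension, whatever $X$ and $\mathcal A$ are. For $m\ge3$ the law of $|X|$ in the extremal examples is arbitrary. So no assumption on that law can improve the bound.

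## 4. What Higher Moments Guarantee

We use Talagrand's inequality [17]: if $L$ is a probability density with respect to $\gamma$, then
$$W^2(L\gamma,\gamma)\le2\int L\log L\,d\gamma.$$
The splitting by overlaps in the next proof is a familiar device from the random energy model. Other links between $M(\cdot,\gamma)$ and the Gaussian channel can be found in [18]. The next theorem does not require $X$ to be Gaussian.

**Theorem 4.** *Let $k\ge1$ be an integer and let $\varepsilon,\beta>0$ satisfy $\varepsilon^2m\ge e\beta$. Suppose that $\|X\|^2=m$, that $\mathbb E\big||X|^2/m-1\big|\le\varepsilon$, and that almost surely*
$$\int(u\cdot x)^{2k}\mu_X(dx)\le\beta^k|u|^{2k}\quad\text{for all }u\in\mathbb R^m.$$
*Then, with $a=\sqrt{2k\log(\varepsilon^2m/\beta)}$,*
$$\|Y\|\ge a\big(1-2\sqrt{\varepsilon+1/a}\,\big).$$

**Proof.** From $U$ we obtain a standard Gaussian vector $N$ and a further uniform variable, independent of each other and of $\mathcal A\vee\sigma(X)$. Put $\lambda=a/\sqrt m$ and $\tilde X=\lambda X+N$. Given $\mathcal A$, the density of $\tilde X$ with respect to $\gamma$ is
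$$L(z)=\int\ell(x',z)\,\mu_X(dx'),\qquad\ell(x',z)=\exp\big(\lambda x'\cdot z-\lambda^2|x'|^2/2\big).$$
Let $K=\mathbb E\log L(\tilde X)$. By Talagrand's inequality and Lemma 1, applied to $\tilde X$, there is a standard Gaussian $Z$, independent of $\mathcal A$, with $\|\tilde X-Z\|^2\le2K$. Therefore $\mathbb E[X\cdot Z]\ge\lambda m-\sqrt{2Km}$, and
$$S(X)\ge a-\sqrt{2K}.\tag{3}$$

To bound $K$, condition on $\mathcal A$ and on $X=x$. Put $y=|x|^2/m$, and write $\mathbb E_N$ for the expectation over $N$. Split $L(\tilde X)=L_1+L_2$, where $L_2$ is the integral over $F=\{x'\mid x'\cdot x>\varepsilon m\}$.

We have $\ell(x',\tilde X)=e^{\lambda^2x\cdot x'}\ell(x',N)$ and $\mathbb E_N\ell(x',N)=1$. Hence $L_1=e^{\varepsilon a^2}A_1$ with $\mathbb E_NA_1\le1$.

For $L_2$ we use instead $\ell(x',\tilde X)=\ell(x,\tilde X)\,\ell(x'-x,N)$. This gives
$$\mathbb E_N\frac{L_2}{\ell(x,\tilde X)}=\mu_X(F)\le\frac{\beta^k|x|^{2k}}{(\varepsilon m)^{2k}}=e^{-a^2/2}y^k.$$
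Since $\log\ell(x,\tilde X)=a^2y/2+\lambda x\cdot N$, we may write
$$L_2=y^ke^{a^2(y-1)/2+\lambda x\cdot N}A_2,\qquad A_2\ge0,\quad\mathbb E_NA_2\le1.$$
Using $\log y\le|y-1|$, we obtain
$$\log L(\tilde X)\le\varepsilon a^2+(a^2/2+k)\,|y-1|+\lambda|x\cdot N|+\log(A_1+A_2).$$
Now $a^2\ge2k\ge2$ and $\lambda\mathbb E|X\cdot N|\le a$. By Jensen's inequality, the last term has expectation at most $\log2\le a$. So $K\le2\varepsilon a^2+2a$, and (3) finishes the proof. $\square$

Suppose that $X$ is standard Gaussian and uncorrelated of order $2k$ with $\mathcal A$. We may take $\beta=k$, because $1\cdot3\cdots(2k-1)\le k^k$. Moreover $\mathbb E\big||X|^2/m-1\big|\le\sqrt{2/m}$, and this is at most $\varepsilon$ when $\varepsilon^2m\ge ek$. Taking first $\varepsilon$ small and then $m/k$ large, we obtain
$$V(m,2k)\ge(1-o(1))\,2k\log(m/k)\quad\text{as }m/k\to\infty,\text{ uniformly in }k\ge1.\tag{4}$$

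## 5. The Construction of the Examples

Call a finitely valued variable $\zeta$ on the unit sphere a *$t$-design* if it has the same moments as $\theta$ up to order $t$. Unequal weights are allowed. We will use the following consequence of Carathéodory's theorem. A compactly supported law on $\mathbb R^m$ has the same moments up to order $t$ as a law carried by at most $\binom{m+t}t$ points of its support.

**Lemma 3.** *Let $O$ be a uniformly distributed orthogonal matrix, let $R$ have the law of $|G|$, and let $\zeta\in L^2$ be $\mathbb R^m$-valued. Suppose that the three are independent, and put $\mathcal A=\sigma(O)$.*

1. *If $\zeta$ is a $t$-design, then $RO\zeta$ is standard Gaussian and uncorrelated of order $t$ with $\mathcal A$.*
2. *If $\zeta$ takes its values in the union of $n$ lines through the origin, then $S(RO\zeta)\le\|\zeta\|\sqrt{2\log(2n)+2}$.*

**Proof.** In the first case $O\zeta$ has law $\sigma$ and is independent of $R$, so $RO\zeta$ is standard Gaussian. For a homogeneous polynomial $p$ of degree $j\le t$,
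$$\mathbb E[p(RO\zeta)\mid O]=\mathbb E[R^j]\,\mathbb E[p(\theta)]=\mathbb E[p(G)].$$

In the second case let $u_1,\dots,u_n$ be unit vectors spanning the lines. If $Z$ is independent of $O$, then $O^{\mathsf T}Z$ has the law of $|Z|\theta$, with $\theta$ independent of $Z$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[RO\zeta\cdot Z]\le\|R\zeta\|\,\big\|\max_j|u_j\cdot O^{\mathsf T}Z|\big\|
=\sqrt m\,\|\zeta\|\,\|Z\|\,\big\|\max_j|u_j\cdot\theta|\big\|
=\|\zeta\|\,\|Z\|\,\big\|\max_j|u_j\cdot G|\big\|.
$$
The square of the last factor is at most $\int_0^\infty\min(1,2ne^{-r/2})\,dr=2\log(2n)+2$. $\square$

**Theorem 5.** *For $2\le t\le m$ we have $c\,t\log(em/t)\le V(m,t)\le C\,t\log(em/t)$.*

**Proof.** There is a $t$-design with at most $\binom{m+t}t\le(2em/t)^t$ values. Lemma 3 then gives the upper bound.

By (4) there is an absolute constant $\delta\in(0,1/e)$ such that $V(m,2k)\ge k\log(m/k)$ whenever $1\le k\le\delta m$. If $\lfloor t/2\rfloor\le\delta m$, the choice $k=\lfloor t/2\rfloor$ gives the lower bound.

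In the remaining cases we use $t\log(em/t)\le m$. If $\lfloor t/2\rfloor>\delta m\ge1$, the choice $k=\lfloor\delta m\rfloor$ and monotonicity in $t$ give $V(m,t)\ge\delta m/2$. If $\delta m<1$, then $m$ is bounded and Theorem 3 gives $V(m,t)\ge c$. $\square$

For fixed $t$, a design with $O(m^{\lfloor t/2\rfloor})$ points would match the constant in (4). However, the general constructions with positive weights in [10] have $O(m^{t-1})$ points. We avoid this difficulty by building a design that is the sum of a part with few directions and a part with small norm.

Two ingredients are borrowed. Kuperberg [13] applied binary codes to sums of signs, and the passage from Gaussian to spherical moments is that of Dillon [10, Proposition 3.4]. We also use the following consequence of [1, Proposition 6.5]: there exist $n$ symmetric, $2k$-wise independent signs on a probability space with at most $2(2n)^k$ points.

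**Theorem 6.** *For every fixed $t\ge2$,*
$$\lim_{m\to\infty}\frac{V(m,t)}{\log m}=2\lfloor t/2\rfloor.$$

**Proof.** Put $k=\lfloor t/2\rfloor$. In view of (4) and monotonicity, it suffices to bound $V(m,2k+1)$ from above. Fix $\delta>0$. Let $g$ be a standard normal real variable, and choose $\rho\in(0,1)$ with $\rho^k\mathbb E[g^{2k}]<\delta^{2k}$.

*One coordinate.* Let $T_J$ be $\sqrt{(1-\rho)/J}$ times the sum of $J$ independent symmetric signs. Define $\alpha_0=1$ and $\alpha_1,\dots,\alpha_{2k}$ recursively by
$$\sum_{i=0}^j\binom ji\alpha_i\,\mathbb E[T_J^{\,j-i}]=\mathbb E[g^j],\qquad1\le j\le2k.$$
As $J\to\infty$, the moments of $T_J$ tend to those of $\sqrt{1-\rho}\,g$. So $(\alpha_1,\dots,\alpha_{2k})$ tends to the moment vector of $\sqrt\rho\,g$.

That vector is interior to the convex hull of the curve $(x,x^2,\dots,x^{2k})$, $x\in\mathbb R$. Indeed, otherwise a separating hyperplane would give a nonzero polynomial $p\ge0$ with $\mathbb E[p(\sqrt\rho\,g)]\le0$.

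We can therefore fix $J$ and a finitely valued variable $w$, independent of $T_J$, with moments $\alpha_j$ and with $\mathbb E[w^{2k}]\le\delta^{2k}$. Then $T_J+w$ has the moments of $g$ up to order $2k$. Neither $J$ nor $w$ depends on $m$.

*All coordinates.* Take $Jm$ symmetric, $2k$-wise independent signs $s_{ij}$ on a space with at most $n_1=2(2Jm)^k$ points. Let $\eta_1$ be the vector with coordinates $\sqrt{(1-\rho)/J}\sum_{j\le J}s_{ij}$, $i\le m$.

Let $\eta_2$ be independent of $\eta_1$, with at most $n_2=\binom{m+2k}{2k}$ values, and with the same moments up to order $2k$ as a vector of $m$ independent copies of $w$. Then $\eta=\eta_1+\eta_2$ has the moments of $G$ up to order $2k$. By convexity,
$$\mathbb E|\eta_2|^{2k}\le m^k\,\mathbb E[w^{2k}]\le m^k\delta^{2k},\qquad\mathbb E|\eta|^{2k}=\mathbb E|G|^{2k}\ge m^k.\tag{5}$$

*Passage to the sphere.* Let $s$ be a further independent symmetric sign. Let $\mathbb Q$ be the probability with density $|\eta|^{2k}/\mathbb E|G|^{2k}$. Under $\mathbb Q$ put $\zeta_i=s\eta_i/|\eta|$ and $\zeta=\zeta_1+\zeta_2$, so that $|\zeta|=1$.

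The odd moments of $\zeta$ vanish. If $p$ is homogeneous of degree $2j\le2k$, then $|x|^{2k-2j}p(x)$ is a polynomial of degree $2k$. Hence
$$\mathbb E_{\mathbb Q}[p(\zeta)]=\frac{\mathbb E[|G|^{2k-2j}p(G)]}{\mathbb E|G|^{2k}}=\mathbb E[p(\theta)].$$
So $\zeta$ is a $(2k+1)$-design under $\mathbb Q$. Hölder's inequality and (5) give
$$\mathbb E_{\mathbb Q}|\zeta_2|^2=\frac{\mathbb E[|\eta_2|^2|\eta|^{2k-2}]}{\mathbb E|\eta|^{2k}}\le\Big(\frac{\mathbb E|\eta_2|^{2k}}{\mathbb E|\eta|^{2k}}\Big)^{1/k}\le\delta^2.$$
Consequently $\mathbb E_{\mathbb Q}|\zeta_1|^2\le(1+\delta)^2$.

Each $\zeta_i$ takes its values in at most $n_i$ lines. Adjoin independent $R$ and $O$, and use Lemma 3 together with the subadditivity of $S$. We obtain
$$\sqrt{V(m,2k+1)}\le(1+\delta)\sqrt{2k\log m+O(1)}+\delta\sqrt{4k\log m+O(1)},$$
where the $O(1)$ terms depend only on $k$ and $\delta$. Divide by $\sqrt{\log m}$, let $m\to\infty$, and then let $\delta\to0$. $\square$

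## 6. A Case with Many Moments

For $t\ge m$ the quantity of interest is the loss $m-V(m,t)$. We bound it from above by smoothing with a kernel whose Fourier transform has compact support. This is the classical route to Jackson's theorem in several variables, see [14]. We bound it from below by correcting the moments of a lattice measure. The correction uses duality and hypercontractivity, as O'Donnell and Zhao [15] do on the cube.

**Lemma 4.** *Let $k\ge\max(m,2)$. If a law $\mu$ has the moments of $\gamma$ up to order $2k$, then $W^2(\mu,\gamma)\le Cm^2/k$.*

**Proof.** For $|\xi|\le\sqrt k/2$, Taylor's formula shows that the characteristic functions satisfy
$$|\hat\mu(\xi)-\hat\gamma(\xi)|\le\frac{2(|\xi|^2/2)^k}{k!}\le2(e/8)^k\le2e^{-k}.\tag{6}$$

Let $n=m+2$ and $h(\xi)=(1-|\xi|^2)_+^n$. Differentiation gives $|\Delta h|\le6n^2(1-|\xi|^2)_+^{n-2}$. The beta integrals $I(r)=\int_B(1-|\xi|^2)^r\,d\xi$ satisfy $I(r-1)/I(r)=1+m/(2r)$, which is at most $2$ for $r\ge m/2$. Hence
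$$\int|\Delta h|^2\le(24n^2)^2\int h^2.$$
Let $N_0$ have a density proportional to $|\hat h|^2$. By Plancherel's theorem $\mathbb E|N_0|^4\le(24n^2)^2$. The characteristic function of $N_0$ is proportional to $h*h$, so it vanishes outside $2B$. Thus $N=4N_0/\sqrt k$ satisfies $\mathbb E|N|^4\le Cm^4/k^2$, and its characteristic function vanishes for $|\xi|>\sqrt k/2$.

Let $f_1,f_2$ be the densities of the convolutions of $\mu,\gamma$ with the law of $N$. Fourier inversion and (6) give
$$\sup|f_1-f_2|\le2e^{-k}(2\pi)^{-m}v_m(\sqrt k/2)^m.$$
Put $r=k/m\ge1$. Using the bound on $v_m$ and $re^{1-r}\le1$, we find
$$\int_{|x|\le\sqrt k}|x|^2|f_1-f_2|\le2k\,(re^{1-r})^m\le\frac{2m^2}k\,r^3e^{1-r}\le\frac{8m^2}k.$$
Both $\mu$ and $\gamma$ have fourth moment $m(m+2)$, and $\mathbb E|N|^4\le Cm^2$. So
$$\int_{|x|>\sqrt k}|x|^2|f_1-f_2|\le\frac1k\int|x|^4(f_1+f_2)\le\frac{Cm^2}k.$$
Leaving the common mass in place and coupling the rest arbitrarily shows that $W^2(f_1,f_2)\le2\int|x|^2|f_1-f_2|$. We conclude with $W(\mu,\gamma)\le2\|N\|+W(f_1,f_2)$. $\square$

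**Theorem 7.** *For $t\ge m$ we have $c\,m^2/t\le m-V(m,t)\le C\,m^2/t$.*

**Proof.** Put $k=\lfloor t/2\rfloor$. If $k\ge\max(m,2)$, the upper bound follows from Lemma 1 with $\nu=\gamma$ and Lemma 4. Otherwise $t\le3m$, and $m-V(m,t)\le m\le3m^2/t$. We now construct an example for the lower bound.

*The lattice.* Put $\rho=4\sqrt t$. By the Minkowski–Hlawka theorem [6], there is a lattice packing of balls in $\mathbb R^m$ with density at least $2^{-m}$. So there is a lattice $\Lambda'$ with minimal distance $\rho$ and covolume at most $v_m\rho^m$. The lattice
$$\Lambda=\{x\mid x\cdot\xi\in2\pi\mathbb Z\text{ for all }\xi\in\Lambda'\}$$
then has covolume $D\ge(2\pi)^m/(v_m\rho^m)$.

Let $\varphi$ be the density of $\gamma$. For $\tau\in\mathbb R^m/\Lambda$ define the finite measure
$$\gamma_\tau=D\sum_{x\in\tau+\Lambda}\varphi(x)\,\delta_x.$$
The average of $\gamma_\tau$ over uniformly distributed $\tau$ is $\gamma$. For a polynomial $p$, Poisson summation gives
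$$\int p\,d\gamma_\tau=\int p\,d\gamma+\sum_{\xi\in\Lambda'\setminus\{0\}}e^{i\xi\cdot\tau}\int p(x)e^{-i\xi\cdot x}\gamma(dx).\tag{7}$$

*The correction.* Let $p$ be a real or complex polynomial of degree at most $t$. In this paragraph the norms are those of $L^q(\gamma)$. The hypercontractive inequality $\|p\|_4\le3^{t/2}\|p\|_2$ (see [11, Chapter 5]) and Hölder's inequality give $\|p\|_2\le3^t\|p\|_1$.

By the Hermite expansion, the projection of $e^{-i\xi\cdot x}$ on the polynomials of degree at most $t$ has squared norm
$$e^{-|\xi|^2}\sum_{j\le t}\frac{|\xi|^{2j}}{j!}\le4^te^{-3|\xi|^2/4}.$$
So the last integral in (7) is at most $6^te^{-3|\xi|^2/8}\|p\|_1$ in modulus. By the Hahn–Banach theorem there is a Borel function $q_\xi$ with $|q_\xi|\le6^te^{-3|\xi|^2/8}$ such that this integral equals $\int pq_\xi\,d\gamma$ for all such $p$.

Comparing volumes, at most $(2j+3)^m\le5^{jt}$ points of $\Lambda'$ satisfy $j\rho\le|\xi|<(j+1)\rho$, for $j\ge1$. Therefore
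$$\sum_{\xi\ne0}|q_\xi|\le6^t\sum_{j\ge1}5^{jt}e^{-6jt}\le\sum_{j\ge1}(30e^{-6})^j<1.$$
Define
$$Q_\tau=\operatorname{Re}\sum_{\xi\ne0}e^{i\xi\cdot\tau}q_\xi,\qquad\mu_\tau=\tfrac12\gamma_\tau+\tfrac12(1-Q_\tau)\gamma.$$
The measure $\mu_\tau$ is nonnegative. By (7) it has the moments of $\gamma$ up to order $t$, and in particular it has total mass one. The average of $Q_\tau$ over $\tau$ is zero, so the average of $\mu_\tau$ is $\gamma$.

*The distance.* Let $\tau$ be uniformly distributed, let $\mathcal A=\sigma(\tau)$, and let $X$ have conditional law $\mu_\tau$. Then $X$ is standard Gaussian and uncorrelated of order $t$ with $\mathcal A$. Moreover $\mathbb P[X\in\tau+\Lambda]\ge1/2$.

Put $r=m/(4e\rho)$. If $Z$ is independent of $\mathcal A$, then $Z-\tau$ is uniformly distributed modulo $\Lambda$. Hence
$$\mathbb P[\operatorname{dist}(Z,\tau+\Lambda)\le r]\le\frac{v_mr^m}D\le v_m^2\Big(\frac{r\rho}{2\pi}\Big)^m\le\Big(\frac{er\rho}m\Big)^m\le\frac14.$$
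It follows that $\mathbb P[|X-Z|>r]\ge1/4$. Thus $\|X-Z\|^2\ge r^2/4=m^2/(1024\,e^2t)$ for every $Z$ independent of $\mathcal A$. $\square$

**Remark 2.** We have not determined the best constants in Theorems 5 and 7, nor the values $V(1,1)$ and $V(2,1)$. For $t\ge2$ our two-sided bounds concern Gaussian $X$ only.

## References

[1] Alon, N., Babai, L. and Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms 7, 1986*

[2] Bazzi, L.: On the covering radius of small codes versus dual distance, *arXiv 1707.06628*

[3] Belrose, N. et al.: LEACE: Perfect linear concept erasure in closed form, *NeurIPS, 2023*

[4] Cianchi, A.: A sharp trace inequality for functions of bounded variation in the ball, *Proc. Roy. Soc. Edinburgh A 142, 2012*

[5] Cianchi, A., Ferone, V., Nitsch, C. and Trombetti, C.: Balls minimize trace constants in BV, *arXiv 1301.5770*

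[6] Conway, J.H. and Sloane, N.J.A.: Sphere Packings, Lattices and Groups, *3rd Ed., Springer, New York, 1999*

[7] Delbaen, F.: A bipolar theorem only using independent random variables, *Pure and Applied Functional Analysis* (as quoted in [9])

[8] Delbaen, F. and Majumdar, C.: Approximation with independent variables, *Front. Math. Finance 2, 141–149, 2023*

[9] Delbaen, F. and Majumdar, C.: Convergence results for approximation with independent variables, *arXiv 2405.19780*

[10] Dillon, T.: Fixed-strength spherical designs, *arXiv 2502.06002*

[11] Janson, S.: Gaussian Hilbert Spaces, *Cambridge University Press, 1997*

[12] Kong, W. and Valiant, G.: Spectrum estimation from samples, *Ann. Statist. 45, 2017*

[13] Kuperberg, G.: Numerical cubature using error-correcting codes, *SIAM J. Numer. Anal. 44, 2006*

[14] Newman, D.J. and Shapiro, H.S.: Jackson's theorem in higher dimensions, in *On Approximation Theory, Birkhäuser, Basel, 1964*

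[15] O'Donnell, R. and Zhao, Y.: On closeness to $k$-wise uniformity, *APPROX/RANDOM, 2018*

[16] Pisier, G.: Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math. 1206, Springer, 1986*

[17] Talagrand, M.: Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal. 6, 1996*

[18] Integrated minimum mean-square error and entropic optimal transport, *arXiv 2612.49174*
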